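# Time ordering and minimax estimation of regression operators on finite-dimensional functional designs with long memory errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression operator $r$ of Hölder smoothness $\beta$ is observed at $n$ curves spread evenly over a known smooth $d$-parameter family. The errors form a stationary Gaussian series with spectral density of order $|\omega|^{\gamma-1}$, $0<\gamma<1$. Whatever the order in which the curves are observed, local polynomials estimate the $j$th derivative along the family with mean squared error $O(n^{-2(\beta-j)\gamma/(2\beta+d\gamma)})$. We ask whether long memory really costs this much.

For every locality-preserving order, such as that of a space-filling curve, we determine the minimax risk up to constants. On these orders, local polynomials are rate optimal if and only if $\gamma>1-2/d$. Below this threshold, $\gamma$ must be replaced in the exponent by $\gamma+\min(\beta,1)(1-2/d-\gamma)$, and a term $n^{-\gamma}$ is added when $j=0$. The optimal rates for derivatives then no longer depend on $\gamma$.

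Two further results hold for all orders. If $\beta>1$ and $\gamma<1-2/d$, the local polynomial bound for the first derivative is beaten by a power of $n$ at every point, on a subspace of directions of codimension at most $2/(1-\gamma)$. If $\gamma<\min(\beta,1)(1-2/d)$, no order makes the bound for $r$ minimax at all points.

*Keywords:* Fréchet derivatives, Functional fixed design, Local polynomial estimation, Long memory, Minimax risk, Run order, Space-filling curves.

## 1. Introduction

The regression of a scalar response on a curve is a basic problem of functional data analysis [13], as is the estimation of the derivatives of the regression operator [15]. When the curves are set by an experimenter and the responses are recorded one after another, the errors form a time series, which may have long memory [4]. Under finite smoothness, polynomial rates are generally out of reach for infinite-dimensional designs [20]. They become possible when the curves belong to a family with finitely many parameters [19], which is the setting of this article.

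For a scalar covariate, the effect of autocovariances of order $|t|^{-\gamma}$ is well understood. If equispaced points are visited from left to right, the optimal mean squared error (MSE) is $n^{-2\beta\gamma/(2\beta+\gamma)}$; see Hall and Hart [14] and Wang [24]. Feng and Beran [12] treat derivatives and show that local polynomials are rate optimal, although their weights ignore the correlation. For independent random design points, long memory only adds a term $n^{-\gamma}$ to the usual risk [6, 11, 25]; see [16] for the heteroscedastic case. Optimal designs for linear models with long memory errors are studied in [8].

For functional designs, kernel estimation with correlated errors was studied in [2, 3]. Benhenni, Hajj Hassan and Su [1] considered local polynomials of degree $p$ on a fixed design. For the derivative of order $j$ they gave the MSE bound

$$
O(h^{2(p+1-j)})+O[h^{-2j}\{n\varphi(h)\}^{-\gamma}], \tag{1}
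$$

where $\varphi(h)$ is the proportion of design curves within distance $h$ of the target. Their polynomials are in the distance to the target. We use polynomials in the parameters of the family, as the Taylor expansion of a general operator requires, and obtain a bound of the same form. The variance term in (1) agrees with the scalar theory, which suggests that it is the true price of long memory. No lower bound is given in [1].

Here we show that this interpretation fails as soon as the number $d$ of parameters exceeds $2/(1-\gamma)$. We first consider orders in which each block of consecutive observations occupies a region of nearly minimal diameter. On these orders, (1) is exact for local polynomials at every point and every bandwidth. We find the minimax risk for all $\beta$, $\gamma$, $d$ and $j<\beta$, together with an explicit linear estimator that attains it. When $d>2/(1-\gamma)$, it is smaller than the best value of (1) by a power of $n$. We then turn to arbitrary orders. A packing inequality shows that long memory can act at full strength in at most $2/(1-\gamma)$ directions. To our knowledge, neither the threshold nor the new rates have appeared before.

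Several ingredients have antecedents. In linear models, contrasts can be much less sensitive to long memory than means [18], and generalized least squares can restore the usual rate [21]. Linking separate stretches of a scan where they meet is the principle of destriping in astronomy [7]. Our variance bound uses averaging over paths, as in [9], and the results for arbitrary orders use the modulus of continuity of [10].

Section 2 defines the model and the estimators. Section 3 gives the assumptions and the results. Section 4 contains examples, and Section 5 some further comments. The proofs are in the Appendix.

## 2. Estimation of the regression operator and its derivatives

We observe

$$
Y_i=r(x_i)+\varepsilon_i,\qquad x_i=\Phi(u_i),\qquad i\in\{1,\dots,n\},
$$

where $i$ is time and $u_1,\dots,u_n\in[0,1]^d$ are fixed. The known map $\Phi$ is a smooth embedding of a neighborhood of $[0,1]^d$ into a separable Hilbert space $H$.

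Let $\beta>0$ and $p=\lceil\beta\rceil-1$. We suppose that $r$ and its Fréchet derivatives up to order $p$ are bounded by $L$, and that $D^pr$ is Hölder of exponent $\beta-p$ and constant $L$. Let $\Sigma=\Sigma(\beta,L)$ be the corresponding class of functions on $[0,1]^d$.

By the chain rule, $f=r\circ\Phi$ belongs to $\Sigma(\beta,CL)$. Conversely, $\Pi\Phi$ is still an embedding near the cube for a suitable finite rank projection $\Pi$. Hence $\Psi\{\Pi\Phi(u)\}=u$ on the cube for some smooth compactly supported map $\Psi$. Any $f\in\Sigma(\beta,cL)$, once extended to $\mathbb R^d$, then comes from the operator $r=f\circ\Psi\circ\Pi$. Since $L$ affects only constants, we work with $f\in\Sigma$.

The target is $\partial_v^jf(u)$, the derivative of order $j\in\{0,\dots,p\}$ at $u\in[0,1]^d$ in a unit direction $v$. With $x=\Phi(u)$, it equals $r(x)$ for $j=0$ and $Dr(x)[\Phi'(u)v]$ for $j=1$. If $\Phi$ is affine, it is the Fréchet derivative $D^jr(x)$ in the direction $\Phi'(u)v$ for every $j$.

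Put $\tau=n^{-1/d}$, $\theta=d(1-\gamma)$ and $b=\min(\beta,1)$. A *local smoother* with bandwidth $h\in[\tau,1]$ is an estimator $\sum_iw_iY_i$ such that

$$
|w_i|\le \frac{C_0}{nh^{d+j}}\mathbf 1\{|u_i-u|\le h\},\qquad \sum_i w_iP(u_i)=\partial_v^jP(u) \tag{2}
$$

for all polynomials $P$ of degree at most $p$. Let $w^h$ denote the weights obtained by fitting such a polynomial by least squares on the ball $B(u,h)$. Under the assumptions below, they satisfy (2) when $h\ge C\tau$.

The new estimator also uses the times of the observations. The *blocks of level* $k\ge0$ are the nonempty sets

$$
\{(l-1)2^k+1,\dots,l2^k\}\cap\{1,\dots,n\},\qquad l\ge1.
$$

A block is *complete* if it has $2^k$ elements. At each level, at most one block is incomplete. We fix a large constant level $k_0$ and proceed in three steps.

*Step 1: differences.* Let $k\ge k_0$ and let $i,i'$ be two indices. Cut the segment from $u_{i'}$ to $u_i$ into pieces of length at most $\tau$, and replace each division point by a nearest design point. This gives a chain of indices from $i'$ to $i$.

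Set $a_1=i'$. Given $a_t$, let $a_t'$ be the last term of the chain in the same block of level $k$ as $a_t$. Let $a_{t+1}$ be the next term, if there is one. The procedure stops at $a_q'=i$, and the $q$ blocks that it uses are distinct. Let $\widehat P_t$ be the least squares polynomial of degree at most $p$ on a complete block of level $k_0$ nearest to $u_{a_t'}$. We estimate $f(u_i)-f(u_{i'})$ by

$$
D_k(i,i')=\sum_{t=1}^q(Y_{a_t'}-Y_{a_t})+\sum_{t=1}^{q-1}\{\widehat P_t(u_{a_{t+1}})-\widehat P_t(u_{a_t'})\}. \tag{3}
$$

Adding an arbitrary constant to the responses of each block of level $k$ leaves (3) unchanged. In exchange, each passage between blocks creates a bias of order $\tau^\beta$.

*Step 2: contrasts.* A *contrast of radius* $R$ is a vector $w$ with zero sum, supported on $E=\{i:|u_i-u|\le R\tau\}$. Set

$$
W_k=|E|^{-1}\sum_{i,i'\in E}w_iD_k(i,i').
$$

For $0<A\le R$, let $\mathcal K$ be the set of levels $k\ge k_0$ with $R/A\le2^{k/d}\le R$. If $\theta<2$ or $\mathcal K$ is empty, put $W(w,A)=\sum_iw_iY_i$. Otherwise put

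$$
W(w,A)=W_{\min\mathcal K}\quad\text{if }\theta>2,\qquad W(w,A)=|\mathcal K|^{-1}\sum_{k\in\mathcal K}W_k\quad\text{if }\theta=2.
$$

Up to a constant, $A$ bounds the number of passages between blocks.

*Step 3: the estimator.* Let $R=h/\tau$. If $j\ge1$, then $w^h$ is a contrast of radius $R$, and we define $\widetilde f_j(u)=W(w^h,R)$.

If $j=0$, let $w^{(0)}=w^h$. For $t\ge1$, let $w^{(t)}$ be the uniform probability vector on the design points in $B(u,2^th)$. Let $T$ be the first positive integer with $2^Th\ge\sqrt d$, so that $w^{(T)}$ gives the sample mean $\overline Y$. Each $w^{(t-1)}-w^{(t)}$ is a contrast of radius $2^tR$, and we define

$$
\widetilde f_0(u)=\overline Y+\sum_{t=1}^TW\big(w^{(t-1)}-w^{(t)},R^b/t^2\big). \tag{4}
$$

## 3. Asymptotic performance

### 3.1. Notations and assumptions

Fix $\gamma\in(0,1)$ and $\kappa\ge1$.

**(H1)** The errors form a centered stationary Gaussian sequence whose spectral density satisfies $\kappa^{-1}|\omega|^{\gamma-1}\le g_\varepsilon(\omega)\le\kappa|\omega|^{\gamma-1}$ on $[-\pi,\pi]$.

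**(H2)** We have $|u_i-u_{i'}|\ge\tau/\kappa$ for $i\ne i'$, and every point of $[0,1]^d$ is within distance $\kappa\tau$ of a design point.

**(H3)** For every $k$, two indices in the same block of level $k$ satisfy $|u_i-u_{i'}|\le\kappa2^{k/d}\tau$.

Assumption (H1) covers fractional Gaussian noise and invertible Gaussian ARFIMA processes with differencing parameter $(1-\gamma)/2$. Gaussianity is used only for minimax lower bounds. Assumption (H2) does not involve the order of the observations.

An order satisfying (H3) is called *local*. The Morton order of a dyadic grid is local, and so is every order with $|u_i-u_{i'}|\le\kappa(|i-i'|/n)^{1/d}$.

Every design satisfying (H2) has a local order, for a larger $\kappa$. Indeed, dyadic cubes with side in $(2\kappa\tau,4\kappa\tau]$ all contain design points in their interiors. Visit them along a Hilbert curve [22]. Then $K$ consecutive points lie in at most $K$ consecutive cubes, whose union has diameter $O(K^{1/d}\tau)$.

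The minimax risk is

$$
\mathcal R_n(u,j,v)=\inf_{\widehat T}\sup_{f\in\Sigma}\mathrm E\{\widehat T-\partial_v^jf(u)\}^2,
$$

where the infimum is over all estimators. We omit $v$ when $j=0$.

Constants depend only on $d,\beta,L,\gamma,\kappa$, and on $C_0$ in Theorem 1. All statements hold for $n$ larger than such a constant. The notation $a_n\asymp a_n'$ means that $a_n/a_n'$ lies between two positive constants. Finally, let

$$
\gamma^*=\gamma+b\,(1-2/d-\gamma)_+,\qquad h_n=(n^{\gamma^*}\ell_n)^{-1/(2\beta+d\gamma^*)},
$$

where $\ell_n=\log n$ if $\gamma=1-2/d$ and $\ell_n=1$ otherwise.

### 3.2. Asymptotic results for local orders

The first result shows that local orders are the worst ones for local smoothers.

**Theorem 1.** *Under* (H1) *and* (H2)*, the maximal MSE over $\Sigma$ of a local smoother with bandwidth $h$ is at most*

$$
C\{h^{2(\beta-j)}+h^{-2j}(nh^d)^{-\gamma}\}.
$$

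*If* (H3) *also holds, this is its exact order, and its variance is of exact order $h^{-2j}(nh^d)^{-\gamma}$. The best risk of a local smoother is then of order $n^{-2(\beta-j)\gamma/(2\beta+d\gamma)}$.*

Our main result is the following.

**Theorem 2.** *Assume* (H1)–(H3)*. For all $\beta>0$ and $j\in\{0,\dots,p\}$, uniformly in $u$ and $v$,*

$$
\mathcal R_n(u,j,v)\asymp h_n^{2(\beta-j)}+\mathbf 1\{j=0\}\,n^{-\gamma}.
$$

*The minimax value of the MSE integrated over $u\in[0,1]^d$ has the same order. Both orders are attained by $\widetilde f_j$ with $h=h_n$.*

On local orders, local polynomials are therefore rate optimal exactly when $\gamma>1-2/d$. This always holds for $d\le2$. They lose a power of $\log n$ at the threshold, and a power of $n$ below it.

For derivatives, a simple modification of the local polynomial fit is enough.

**Proposition 1.** *Assume* (H1)–(H3)*, $\gamma<1-2/d$ and $1\le j\le p$. Minimize*

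$$
\sum_I\sum_{i\in I}\{Y_i-c_I-P(u_i)\}^2
$$

*over real numbers $c_I$ and polynomials $P$ of degree at most $p$ with $P(u)=0$. Here $I$ runs over the complete blocks of level $k_0$ whose design points all lie in $B(u,h_n)$. Then $\partial_v^j\widehat P(u)$ attains the minimax rate*

$$
n^{-2(\beta-j)(1-2/d)/(2\beta+d-2)}.
$$

Neither this estimator, nor its bandwidth, nor its rate depends on $\gamma$. By contrast, the exponent in Theorem 1 tends to zero with $\gamma$.

### 3.3. Asymptotic results for arbitrary orders

We now drop (H3). One might expect that a less regular order would restore the rate of Theorem 1. The next two theorems limit what any order can do.

**Theorem 3.** *Assume* (H1)*,* (H2) *and $\beta>1$. Let $e$ be an integer with $2/(1-\gamma)<e\le d$, and put*

$$
\bar b=\min(\beta,2),\qquad\gamma_e=\gamma+\frac{e(1-\gamma)-2}{d},\qquad \eta_e=\frac{4\beta(\bar b-1)(\gamma_e-\gamma)}{(2\beta+d\gamma)(2\bar b+d\gamma_e)}>0 .
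$$

*For every order and every $u$, there is a subspace of $\mathbb R^d$ of codimension $e-1$ whose unit vectors $v$ satisfy*

$$
\mathcal R_n(u,1,v)\le Cn^{-2(\beta-1)\gamma/(2\beta+d\gamma)-\eta_e}.
$$

*For $\beta\le2$, the right side equals $Cn^{-2(\beta-1)\gamma_e/(2\beta+d\gamma_e)}$.*

The smallest admissible $e$ gives the codimension $\lfloor2/(1-\gamma)\rfloor$, whatever the value of $d$. Combining the case $e=d$ with Theorems 1 and 2 shows that local orders are least favorable for the easiest direction.

**Corollary 1.** *Assume* (H1)*,* (H2)*, $1<\beta\le2$ and $\gamma\ne1-2/d$. With the maximum taken over all $n!$ orders of the design,*

$$
\max_{\rm orders}\ \inf_{|v|=1}\mathcal R_n(u,1,v)\asymp n^{-2(\beta-1)\gamma^*/(2\beta+d\gamma^*)}.
$$

For the operator itself, the obstruction is topological.

**Theorem 4.** *Assume* (H1)*,* (H2) *and $\gamma<b(1-2/d)$. There is a constant $\eta>0$ such that, for every order, every subcube of $[0,1]^d$ with side $n^{-\eta}$ contains a point $u$ with*

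$$
\mathcal R_n(u,0)\le n^{-2\beta\gamma/(2\beta+d\gamma)-\eta}.
$$

For $\beta\ge1$, Theorem 2 shows that the condition on $\gamma$ cannot be weakened.

**Remark 1.** The conclusion of Theorem 4 need not hold at a prescribed point. If the design is visited in order of increasing distance from $u$, then $\mathcal R_n(u,0)\asymp n^{-2\beta\gamma/(2\beta+d\gamma)}$. At the other extreme, $\mathcal R_n(u,0)\ge cn^{-\gamma}$ for every order. When $h_n^{2\beta}\le n^{-\gamma}$, local orders thus give the best possible rate for $r$, although they are the worst orders for local polynomials.

## 4. Examples

Take $d=4$, $\beta=2$, $\gamma=0.1$ and a local order. The best MSE of a local polynomial estimator of the first derivative is of order $n^{-1/22}$. The estimator of Proposition 1 attains $n^{-1/6}$.

For $\beta\le1$, the results also apply to rough families in a metric space $H$. Suppose that

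$$
\operatorname{dist}\{\Phi(u),\Phi(u')\}\asymp|u-u'|^a,\qquad 0<a\le1.
$$

Then $\varphi(h)\asymp h^D$ for $C\tau^a\le h\le1$, where $D=d/a$. By McShane's extension theorem, bounded $\beta$-Hölder functions on $H$ correspond, up to constants, to bounded $a\beta$-Hölder functions on the cube. Theorems 1 and 2, applied with smoothness $a\beta$, give the following.

**Corollary 2.** *In this setting, assume* (H1)–(H3)*, $\beta\le1$ and $\gamma\ne1-2/d$. For $C\tau^a\le h\le c$, the Nadaraya–Watson estimator with uniform kernel has variance of exact order $\{n\varphi(h)\}^{-\gamma}$. The minimax risk for $r\{\Phi(u)\}$ is of order*

$$
n^{-2\beta\bar\gamma/(2\beta+D\bar\gamma)}+n^{-\gamma},\qquad \bar\gamma=\gamma+a\beta(1-2/d-\gamma)_+ .
$$

*The constants may also depend on $\Phi$.*

Consider Lipschitz operators and the ARFIMA$(0,0.3,0)$ errors simulated in [1], for which $\gamma=0.4$. A smooth four-parameter family has $d=D=4$, and its minimax risk is of order $n^{-1/4}$. The step functions $\mathbf 1_{[0,s]}+\mathbf 1_{[1,1+t]}$, $(s,t)\in[0,1]^2$, form a family in $L_2[0,2]$ with $d=2$ and $D=4$. Its minimax risk is of order $n^{-2/9}$.

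The two designs have small ball frequencies of the same order, and kernel variances of the same order. The quantities on which (1) is based therefore do not determine the minimax rate.

## 5. Further comments

The threshold $1-2/d$ comes from comparing two sources of information. Under a local order, consider a smooth bump covering $N$ design points. Its low temporal frequencies carry information of order $N^\gamma$ about its height. Its $N$ increments between neighboring times each have relative size about $N^{-1/d}$, and together they carry information of order $N^{1-2/d}$. Local smoothers use only the first source. When $\beta<1$, the bump can be made constant on short blocks, which removes part of the second source and explains the factor $b$ in $\gamma^*$.

Assumption (H1) places the spectral singularity at the origin. A condition on the absolute autocovariances alone, as in [1], would not suffice for our proofs. We have not studied adaptation to unknown $\beta$ and $\gamma$, or random designs. We do not claim that the exponent in Theorem 3 is sharp outside the case of Corollary 1, or that the threshold in Theorem 4 is sharp for $\beta<1$.

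## Appendix

We use three volume estimates that follow from (H2).

- A ball of radius $R\tau$, with $R\ge1$, contains at most $CR^d$ design points.
- It contains at least $cR^d$ of them if its center is in the cube and $C\le R\le2\sqrt d/\tau$.
- A tube of radius $s\tau$ and length $R\tau$, with $1\le s\le R$, contains at most $CRs^{d-1}$ design points.

Let $\Gamma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. For $w,z\in\mathbb R^n$, put

$$
V(w)=w^\top\Gamma w,\qquad J(z)=z^\top\Gamma^{-1}z=\sup_{w\neq0}\frac{\langle w,z\rangle^2}{V(w)},\qquad S_k(w)=\sum_I\Big(\sum_{i\in I}w_i\Big)^2,
$$

where $I$ runs over the blocks of level $k$. In these expressions, a function is identified with its vector of values on the design.

For a sequence $z$ indexed by $\mathbb Z$, let

$$
\mathcal E(z)=\sum_{s\ge1}s^{\gamma-2}\sum_{i\in\mathbb Z}(z_{i+s}-z_i)^2 .
$$

Let $M_kz$ be obtained by averaging $z$ on each interval $\{(l-1)2^k+1,\dots,l2^k\}$, $l\in\mathbb Z$. The first lemma is a version of the classical Haar description of Sobolev norms.

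**Lemma 1.** *Under* (H1)*, the following hold.*

(a) $V(w)\le C\sum_{k\ge0}2^{-k\gamma}S_k(w)\le C\|w\|_1^{2-\gamma}\|w\|_\infty^\gamma$.

(b) *If $\tilde z$ is a finitely supported extension of $z\in\mathbb R^n$ to $\mathbb Z$, then*
$$J(z)\le C\mathcal E(\tilde z)\le C\sum_{k\ge1}2^{-k(1-\gamma)}\|\tilde z-M_k\tilde z\|_2^2.$$

(c) *Every $z\in\mathbb R^n$ has an extension $\tilde z$ that tends to zero at infinity and satisfies $\mathcal E(\tilde z)\le CJ(z)$.*

**Proof.** For a finitely supported $z$ with Fourier series $\hat z$, write $[z]_t^2=\int_{-\pi}^\pi|\hat z(\omega)|^2|\omega|^td\omega$. For $0<t<1$ and $|\omega|\le\pi$,

$$
\sum_{s\ge1}s^{-1-t}|1-e^{\mathrm is\omega}|^2\asymp|\omega|^t. \tag{5}
$$

In particular, $\mathcal E(z)\asymp[z]_{1-\gamma}^2$. Let $z^k=(M_k-M_{k+1})z$. We claim that

$$
[z^k]_t^2\le C_t2^{-kt}\|z^k\|_2^2,\qquad |t|<1. \tag{6}
$$

Since $z^k$ is constant on the intervals of level $k$,

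$$
\sum_i(z^k_{i+s}-z^k_i)^2\le4\min(1,s2^{-k})\|z^k\|_2^2.
$$

Together with (5), this proves (6) for $t>0$.

Since $z^k$ has zero sum on the intervals of level $k+1$, its sequence of partial sums has norm at most $2^{k+1}\|z^k\|_2$. Hence $[z^k]_{-2}^2\le C4^k\|z^k\|_2^2$. For $t\le0$, (6) follows from $|\omega|^t\le2^{-kt}\{1+(2^k\omega)^{-2}\}$.

Choose $\epsilon>0$ with $|t|+\epsilon<1$. For $k\le l$, the Cauchy–Schwarz inequality and (6) bound the scalar product of $z^k$ and $z^l$ associated with $[\cdot]_t$ by

$$
[z^k]_{t-\epsilon}[z^l]_{t+\epsilon}\le C2^{-\epsilon(l-k)/2}\,2^{-(k+l)t/2}\|z^k\|_2\|z^l\|_2 .
$$

As $z=\sum_kz^k$ in $\ell^2$, summation and Fatou's lemma give

$$
[z]_t^2\le C\sum_{k\ge0}2^{-kt}\|z^k\|_2^2. \tag{7}
$$

For (a), apply (7) with $t=\gamma-1$ to $w$ extended by zero, and note that $\|w^k\|_2^2\le\|M_kw\|_2^2=2^{-k}S_k(w)$. The second inequality in (a) follows from $S_k(w)\le\|w\|_1\min(\|w\|_1,2^k\|w\|_\infty)$.

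For (b), Parseval's identity gives $\langle w,z\rangle^2\le C[w]_{\gamma-1}^2[\tilde z]_{1-\gamma}^2\le CV(w)\mathcal E(\tilde z)$. Then apply (7) with $t=1-\gamma$, using $\|\tilde z^k\|_2\le\|\tilde z-M_{k+1}\tilde z\|_2$.

For (c), let $w=\Gamma^{-1}z$ and $\tilde z_i=\operatorname{cov}(\varepsilon_i,\sum_lw_l\varepsilon_l)$ for $i\in\mathbb Z$. This sequence extends $z$ and tends to zero. By Parseval's identity for its increments and by (5),

$$
\mathcal E(\tilde z)\le C\int|\hat w|^2g_\varepsilon^2|\omega|^{1-\gamma}d\omega\le C\int|\hat w|^2g_\varepsilon\,d\omega\le CJ(z).\qquad\square
$$

We record two consequences. For an interval of indices $I$, and for a vector $z$ with $N$ coordinates at least $\delta>0$,

$$
J(\mathbf 1_I)\le C|I|^\gamma,\qquad J(z)\ge c\,\delta^2N^\gamma. \tag{8}
$$

The first follows from (b) by computing $\mathcal E(\mathbf 1_I)$. The second follows from (a), with $w$ uniform on the $N$ coordinates.

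**Lemma 2.** *Assume* (H2) *and let $\delta>0$. Let $E$ index at least $\delta R^d$ design points in a ball $B(y,R\tau)$, where $R\ge R_\delta$. Every polynomial $P$ of degree at most $p$ satisfies*

$$
\sup_{B(y,2R\tau)}P^2\le C_\delta|E|^{-1}\sum_{i\in E}P(u_i)^2.
$$

*If a linear functional of $P$ is bounded by $\sup_{B(y,2R\tau)}|P|$, its least squares estimator on $E$ has weights bounded by $C_\delta/|E|$.*

**Proof.** Normalize the supremum to one. The open balls of radius $\tau/(2\kappa)$ around the points of $E$ are disjoint, and they fill a fraction at least $c\delta$ of $B(y,2R\tau)$. By the Remez inequality [5], the relative volume of $\{|P|\le\epsilon\}$ in this ball tends to zero with $\epsilon$, uniformly in $P$. So the mean of $P^2$ over the small balls is at least $c_\delta$. On each small ball, $P$ varies by at most $C/R$. This proves the first assertion.

The weights are $P^*(u_i)/|E|$, where $P^*$ represents the functional for the empirical scalar product on $E$. The first assertion bounds the empirical norm of $P^*$, and then its supremum. $\square$

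In particular, $w^h$ satisfies (2) for $h\ge C\tau$.

We can now fix $k_0$. A ball of radius $C2^{k_0/d}\tau$ around a design point contains more than $2^{k_0}$ design points, so it meets a complete block. Under (H3), a nearest complete block thus lies within distance $C_12^{k_0/d}\tau$, where $C_1$ does not depend on $k_0$. We take $k_0$ so large that Lemma 2 applies with $\delta=C_1^{-d}$, and that $C_12^{k_0/d}\ge3\kappa$.

Consecutive points of a chain are at most $3\kappa\tau$ apart. Each term of the second sum in (3) is therefore a combination of responses with zero sum and bounded $\ell^1$ norm, supported on one block of level $k_0$ within distance $C\tau$ of $u_{a_t'}$. By Taylor's formula, its bias for $f(u_{a_{t+1}})-f(u_{a_t'})$ is at most $C\tau^\beta$.

For $A>0$, define

$$
G(A)=1\ \text{ if }\theta<2,\qquad G(A)=1+\log_+A\ \text{ if }\theta=2,\qquad G(A)=\max(1,A)^{\theta-2}\ \text{ if }\theta>2.
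$$

**Lemma 3.** *Assume* (H1)–(H3)*. Let $w$ be a contrast of radius $R\in[C,2\sqrt d/\tau]$ with $\|w\|_\infty\le R^{-d}$, and let $0<A\le R$. For all $f\in\Sigma$,*

$$
|\mathrm EW(w,A)-\langle w,f\rangle|\le C\tau^\beta A,\qquad \operatorname{var}W(w,A)\le CR^{-d\gamma}/G(A).
$$

**Proof.** If $\theta<2$ or $\mathcal K$ is empty, then $G(A)\le C$, there is no bias, and Lemma 1(a) applies. Otherwise fix $k\in\mathcal K$ and put $\ell=2^{k/d}$. Let $\chi_{ii'}$ be the weight vector of $D_k(i,i')$. The weight vector of $W_k$ is

$$
w^{[k]}=\sum_{i,i'\in E}\pi_{ii'}\chi_{ii'},\qquad \pi_{ii'}=w_i/|E|,\qquad |\pi_{ii'}|\le CR^{-2d}.
$$

The $q$ blocks used in (3) are distinct. They lie in a tube of radius $C\ell\tau$ and length $CR\tau$, and all but at most one have $\ell^d$ points. Hence $q\le CR/\ell$. As $w$ has zero sum, $\sum\pi_{ii'}\{f(u_i)-f(u_{i'})\}=\langle w,f\rangle$. It follows that

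$$
|\mathrm EW_k-\langle w,f\rangle|\le C\tau^\beta R/\ell\le C\tau^\beta A,\qquad\|w^{[k]}\|_1\le CR/\ell. \tag{9}
$$

This proves the bias bound.

By construction, $S_l(w^{[k]})=0$ for $l\ge k$. Let $I$ be a block of level $l<k$, let $s=2^{l/d}$, and let $y$ be one of its design points. A term of (3) with index $t$ can involve $I$ only if the block of level $k$ containing $a_t$ lies within distance $C\ell\tau$ of $y$. There are boundedly many such blocks. Thus the restriction of $\chi_{ii'}$ to $I$ has bounded $\ell^1$ norm. Moreover, this restriction vanishes unless the segment $[u_i,u_{i'}]$ meets $B(y,Cs\tau)$.

We count the pairs for which this happens. By symmetry, suppose that $u_i+\sigma(u_{i'}-u_i)\in B(y,Cs\tau)$ for some $\sigma\in[1/2,1]$. Then $u_{i'}$ is within distance $2Cs\tau$ of the segment from $y$ to $2y-u_i$. For each $i$, this leaves at most $CRs^{d-1}$ values of $i'$. There are thus at most $CR^{d+1}s^{d-1}$ pairs, and

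$$
\sum_{i\in I}|w^{[k]}_i|\le C(s/R)^{d-1}.
$$

Multiplying by the $\ell^1$ bound in (9), and using $2^{-l\gamma}=s^{\theta-d}$, we obtain

$$
2^{-l\gamma}S_l(w^{[k]})\le CR^{2-d}s^{\theta-1}/\ell,\qquad l<k. \tag{10}
$$

If $\theta>2$, Lemma 1(a) and (10) give

$$
V(w^{[k]})\le CR^{2-d}\ell^{\theta-2}=CR^{-d\gamma}(\ell/R)^{\theta-2}.
$$

For $k=\min\mathcal K$ we have $\ell\le CR/A$, which proves the variance bound.

If $\theta=2$, let $\bar w$ be the average of the $w^{[k]}$ over $k\in\mathcal K$. Since $S_l^{1/2}$ is a seminorm, (10) gives

$$
\{2^{-l\gamma}S_l(\bar w)\}^{1/2}\le\frac{CR^{1-d/2}}{|\mathcal K|}\sum_{k\in\mathcal K,\,k>l}2^{-(k-l)/(2d)} .
$$

Young's convolution inequality and Lemma 1(a) yield $V(\bar w)\le CR^{2-d}/|\mathcal K|$. Here $d-2=d\gamma$ and $|\mathcal K|\ge cG(A)$. $\square$

Fix a smooth function $\psi_0$ that is radial, nonincreasing in the radius, equal to one near the origin and supported in the unit ball. For $0<h\le1$, put

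$$
F_h(y)=c_0h^\beta\psi\{(y-u)/h\},\qquad\psi(y)=\langle v,y\rangle^j\psi_0(y)/j!.
$$

For a small constant $c_0$, we have $F_h\in\Sigma$ and $\partial_v^jF_h(u)=c_0h^{\beta-j}$.

**Proof of Theorem 1.** Let $R=h/\tau$. By (2), $\|w\|_1\le Ch^{-j}$. The upper bound follows from Taylor's formula and Lemma 1(a).

Assume (H3), and fix a small $\epsilon>0$. Let $k$ be the largest level with $2^{k/d}\le\epsilon R$, or $k=0$ if there is none. Let $P(y)=\langle v,y-u\rangle^j/j!$. On each block of level $k$ that meets $B(u,h)$, let $z$ equal the value of $P$ at the first point of the block. Put $z=0$ elsewhere.

On the support of $w$, we have $|z_i-P(u_i)|\le C\epsilon h^j$. Hence $\langle w,z\rangle\ge1/2$ for small $\epsilon$. The vector $z$ is a combination of at most $C_\epsilon$ indicators of intervals, so (8) gives $J(z)\le Ch^{2j}R^{d\gamma}$. Therefore $V(w)\ge ch^{-2j}R^{-d\gamma}$.

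If $R<1/\epsilon$, this lower bound also dominates $h^{2(\beta-j)}$, up to a constant. Otherwise $|\langle w,F_{\epsilon h}\rangle|\le C\epsilon^{d+j}c_0(\epsilon h)^{\beta-j}$, so the bias at $F_{\epsilon h}$ is at least $ch^{\beta-j}$. Optimizing over $h$ gives the last assertion. $\square$

**Proof of Theorem 2.** Let $h=h_n$ and $R=h/\tau$. The definition of $h_n$ gives $R\ge n^c$ and

$$
h^{2\beta}\asymp R^{-d\gamma}/G(R^b). \tag{11}
$$

*Upper bound.* We have $|\langle w^h,f\rangle-\partial_v^jf(u)|\le Ch^{\beta-j}$. If $j\ge1$, then $\beta>1$ and $b=1$. Apply Lemma 3 to a constant multiple of $h^jw^h$. The additional bias of $\widetilde f_j(u)$ is at most $Ch^{-j}\tau^\beta R\le Ch^{\beta-j}$. Its variance is at most $Ch^{-2j}R^{-d\gamma}/G(R)$, and (11) applies.

If $j=0$, then $w^h=w^{(T)}+\sum_t(w^{(t-1)}-w^{(t)})$. By Lemma 3, the additional bias of (4) is at most $C\tau^\beta R^b\sum_tt^{-2}\le Ch^\beta$. Since $G(R^b)\le G(R^b/t^2)G(t^2)$, its standard deviation is at most

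$$
Cn^{-\gamma/2}+C\Big\{\frac{R^{-d\gamma}}{G(R^b)}\Big\}^{1/2}\sum_{t\ge1}2^{-td\gamma/2}G(t^2)^{1/2}\le C(n^{-\gamma/2}+h^\beta).
$$

These bounds are uniform in $u$, so they also hold after integration.

*Lower bound.* The Kullback–Leibler divergence between the models with regression functions $f$ and $0$ is $J(f)/2$. By the two-point method [23, Chapter 2],

$$
f\in\Sigma\ \text{ and }\ J(f)\le C\quad\Longrightarrow\quad\mathcal R_n(u,j,v)\ge c\{\partial_v^jf(u)\}^2. \tag{12}
$$

By (8), we may take $f\equiv cn^{-\gamma/2}$. This gives the term $n^{-\gamma}$ for $j=0$, for every order and also for the integrated risk.

Let $k_1$ be the largest level with $2^{k_1/d}\le R^{1-b}$. On each block of level $k_1$, let $z$ equal the value of $F_h$ at the first point of the block. If $\beta\ge1$, then $k_1=0$, and we take $f=F_h$. If $\beta<1$, then

$$
|z_i-F_h(u_i)|\le Cc_0h^{\beta-1}R^{1-\beta}\tau=Cc_0\tau^\beta,
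$$

and we take

$$
f(y)=F_h(y)+\sum_i\{z_i-F_h(u_i)\}\,\psi_0\{2\kappa(y-u_i)/\tau\}.
$$

By (H2), the added bumps do not overlap. Their sum has supremum at most $Cc_0\tau^\beta=o(h^\beta)$ and Hölder constant at most $Cc_0$. In both cases, for small $c_0$, we have $f\in\Sigma$, $f(u_i)=z_i$ and $\partial_v^jf(u)\ge ch^{\beta-j}$. The function $f$ vanishes outside $B(u,Ch)$.

Extend $z$ by zero and put $s=2^{k/d}$. Suppose first that $s\le R$. On a complete block of level $k$, the oscillation of $z$ is zero if $k\le k_1$, and at most $Ch^\beta s/R$ otherwise. The blocks on which $z$ is not zero contain at most $CR^d$ points in all. Allowing for one incomplete block,

$$
\|z-M_kz\|_2^2\le Ch^{2\beta}\big[R^{d-2}s^2\mathbf 1\{k>k_1\}+s^d\big].
$$

If $s>R$, we use $\|z-M_kz\|_2^2\le\|z\|_2^2\le Ch^{2\beta}R^d$. Since $2^{-k(1-\gamma)}=s^{-\theta}$, Lemma 1(b) and (11) give

$$
J(f)\le Ch^{2\beta}R^{d\gamma}\Big\{1+\sum_{k:\,R^{1-b}<s\le R}(R/s)^{\theta-2}\Big\}\le Ch^{2\beta}R^{d\gamma}G(R^b)\le C.
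$$

The pointwise lower bound follows from (12).

For the integrated risk, make this construction at $N\asymp h^{-d}$ centers, with disjoint supports inside the cube. For small $c_0$, all sums with coefficients in $\{0,1\}$ belong to $\Sigma$. Changing one coefficient gives a bounded divergence, and changes $\partial_v^jf$ by at least $ch^{d+2(\beta-j)}$ in squared $L_2$ norm. Assouad's lemma [23, Chapter 2] gives the lower bound $ch^{2(\beta-j)}$. $\square$

**Proof of Remark 1.** The bound $cn^{-\gamma}$ was obtained above. Take $j=0$ and order the design by distance from $u$. The vector $F_h$ is then nonincreasing and is supported on the first $Cnh^d$ indices. It is a nonnegative combination of indicators of initial intervals, with total coefficient at most $c_0h^\beta$. By (8), $J(F_h)\le Ch^{2\beta}(nh^d)^\gamma$. Now apply (12) and Theorem 1 with $h=n^{-\gamma/(2\beta+d\gamma)}$. $\square$

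**Proof of Proposition 1.** Let $h=h_n$ and $R=h/\tau$. Let $E$ be the union of the blocks used, so that $|E|\asymp R^d$. Write $\|z\|_\circ$ for the Euclidean norm of $z$ on $E$ after subtraction of the block means.

Apply Lemma 2 on each block to $P$ minus its block mean. By equivalence of norms on polynomials, $\tau^2\sum_{i\in E}|\nabla P(u_i)|^2\le C\|P\|_\circ^2$. Applying Lemma 2 on $E$ to the partial derivatives of $P$ then gives

$$
|\partial_v^jP(u)|\le Ch^{-j}R^{1-d/2}\|P\|_\circ.
$$

So the estimator is well defined and is exact on polynomials of degree at most $p$. Its weights have zero sum on each block and satisfy $\|w\|_2\le Ch^{-j}R^{1-d/2}$. By Lemma 1(a), $V(w)\le C\|w\|_2^2\le Ch^{2(\beta-j)}$.

The Taylor remainder of $f$ at $u$ has gradient at most $Ch^{\beta-1}$ on $B(u,h)$. The bias is therefore at most $C\|w\|_2R^{d/2}h^{\beta-1}\tau\le Ch^{\beta-j}$. $\square$

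The results for arbitrary orders rest on the following inequality, in which the order of the indices plays no role.

**Lemma 4.** *Assume* (H1)*. Let $z^1,\dots,z^m\in\mathbb R^n$, and put $Z_i=(z_i^1,\dots,z_i^m)$. Suppose that $\zeta_1,\dots,\zeta_Q\in\mathbb R^m$, with $Q\ge2$, are at mutual distances at least $5\delta$. Suppose also that each closed ball $B(\zeta_l,\delta)$ contains $Z_i$ for at least $N$ indices $i$. Then*

$$
\sum_{t=1}^mJ(z^t)\ge c\,QN^\gamma\delta^2,
$$

*where $c$ does not depend on $m$.*

**Proof.** Extend each $z^t$ by Lemma 1(c). For $i\in\mathbb Z$, put $\phi^l_i=(2\delta-|\tilde Z_i-\zeta_l|)_+$. These sequences have disjoint supports, so

$$
\sum_l(\phi_i^l-\phi_{i'}^l)^2\le2|\tilde Z_i-\tilde Z_{i'}|^2 .
$$

Hence $\sum_l\mathcal E(\phi^l)\le2\sum_t\mathcal E(\tilde z^t)\le C\sum_tJ(z^t)$.

All but at most one of the $\zeta_l$ have norm greater than $2\delta$. For these, $\phi^l$ has finite support, because $\tilde Z_i\to0$. Also, $\phi^l_i\ge\delta$ for $N$ indices in $\{1,\dots,n\}$. Lemma 1(b) and (8) give $\mathcal E(\phi^l)\ge c\delta^2N^\gamma$. $\square$

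Let $\mathcal F=\{f\in\Sigma:J(f)\le1\}$. As in [10],

$$
\mathcal R_n(u,j,v)\le\sup_{f\in\mathcal F}\{\partial_v^jf(u)\}^2. \tag{13}
$$

To see this, note that $\mathcal F$ is the unit ball of the maximum of $J^{1/2}$ and the norm with unit ball $\Sigma$. Let $\Omega^2$ be the right side of (13). By the Hahn–Banach theorem, $\partial_v^jf(u)=\Lambda f+\langle w,f\rangle$ for a linear functional $\Lambda$ and a vector $w$ with $\sup_\Sigma|\Lambda f|+V(w)^{1/2}\le\Omega$. The estimator $\sum_iw_iY_i$ has MSE at most $\Omega^2$.

In the two remaining proofs, $h=n^{-\gamma/(2\beta+d\gamma)}$ and $R=h/\tau$, so that

$$
h^{2\beta}=R^{-d\gamma},\qquad R^d=n^{2\beta/(2\beta+d\gamma)}.
$$

For $f\in\mathcal F$, we have $|\langle w^h,f\rangle|\le V(w^h)^{1/2}$. The bias and variance bounds of Theorem 1 thus show that all derivatives of $f$ of order $j\le p$ are bounded by $Ch^{\beta-j}$ on the cube. Together with the Hölder condition, this gives

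$$
|f(y)-f(y')|\le Ch^\beta(|y-y'|/h)^b, \tag{14}
$$

and, if $\beta>1$,

$$
|\nabla f(y)-\nabla f(y')|\le Ch^{\beta-1}(|y-y'|/h)^{\bar b-1}. \tag{15}
$$

**Proof of Theorem 3.** The set $K=\{\nabla f(u):f\in\mathcal F\}$ is bounded, convex and symmetric. It has nonempty interior, since $\mathcal F$ contains all small linear functions. By John's theorem, its closure lies between a centered ellipsoid and $\sqrt d$ times that ellipsoid. Let $v_1,\dots,v_d$ be the orthonormal axes of the ellipsoid, with half-lengths $\alpha_1\ge\dots\ge\alpha_d$.

By (13), $\mathcal R_n(u,1,v)\le d\alpha_e^2$ for unit vectors $v$ in the span of $v_e,\dots,v_d$. It remains to bound $\alpha=\alpha_e/2$.

Write $\alpha=h^{\beta-1}s^{\bar b-1}$, where $0<s\le C$. Choose $f_1,\dots,f_e\in\mathcal F$ with $\nabla f_t(u)=\alpha v_t$, and define

$$
\Theta(y)=\big(f_1(y)/\alpha,\dots,f_e(y)/\alpha,\langle v_{e+1},y\rangle,\dots,\langle v_d,y\rangle\big).
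$$

By (15), for a small constant $c_1$, the differential of $\Theta$ is within $1/2$ of a fixed orthogonal matrix on $B(u,c_1sh)\cap[0,1]^d$. By the inverse function theorem, the image of $B(u,c_1sh/2)\cap[0,1]^d$ contains a cube of side $csh$ parallel to the axes.

Suppose that $sR$ exceeds a large constant. Place in this cube a grid of spacing $10\kappa\tau$, with $q\asymp sR$ points on each side. By (H2), every grid point is within distance $2\kappa\tau$ of some $\Theta(u_i)$. Different grid points give different indices.

Now project on the first $e$ coordinates and multiply by $\alpha$. Lemma 4 applies to $f_1,\dots,f_e$ with $Q=q^e$, $N=q^{d-e}$ and $\delta=2\kappa\tau\alpha$. It gives

$$
e\ge c\,(sR)^{e+(d-e)\gamma}\tau^2\alpha^2=c\,(sR)^{d\gamma_e}s^{2\bar b}R^{-d\gamma}.
$$

If $sR$ is bounded, the last expression is bounded as well. In both cases,

$$
s^{2\bar b+d\gamma_e}\le CR^{-d(\gamma_e-\gamma)}.
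$$

Substituting in $\alpha^2=h^{2(\beta-1)}s^{2(\bar b-1)}$ gives $\alpha^2\le Ch^{2(\beta-1)}n^{-\eta_e}$. The last assertion of the theorem follows by setting $\bar b=\beta$. $\square$

**Proof of Theorem 4.** Let $M=n^\eta$, where $\eta>0$ is small. Suppose that the conclusion fails on a subcube $\mathcal Q$ of side $n^{-\eta}$. By (13), for every $y\in\mathcal Q$ there is $g_y\in Mh^{-\beta}\mathcal F$ with $g_y(y)\ge1$. In particular,

$$
J(g_y)\le M^2R^{d\gamma}. \tag{16}
$$

By (14), each $g_y$ varies by at most $1/8$ over the distance $\varrho=chM^{-1/b}$. For small $\eta$, we have $\varrho/\tau\to\infty$.

*The functions $g_y$ are localized.* By (8) and (16), $g_y\ge1/8$ at no more than $CM^{2/\gamma}R^d$ design points. A ball of radius $\varrho$ centered in $\{g_y>1/4\}$ contains at least $cR^dM^{-d/b}$ of these points. Hence at most $CM^{2/\gamma+d/b}$ such balls can be disjoint.

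It follows that the connected component $U_y$ of $\{g_y>1/4\}$ containing $y$ has diameter less than $\varrho T$, where now $T=C'M^{2/\gamma+d/b}$. For small $\eta$, the cube $\mathcal Q$ contains a cube $\mathcal Q'$ of side $\varrho T$.

*They generate a map onto a $d$-dimensional cube.* For each coordinate $t$, choose a $\varrho$-net $\mathcal N_t$ of one of the two faces of $\mathcal Q'$ orthogonal to that coordinate. The union $\mathcal N$ of these nets can be taken to have at most $CT^{d-1}$ points. Put

$$
\Xi_t=\max_{y\in\mathcal N_t}\mathbf 1_{U_y}\min\{1,(4g_y-2)_+\}.
$$

Then $\Xi_t=1$ on the chosen face, and $\Xi_t=0$ on the opposite face.

Let $|\xi-\xi'|\le\varrho$. If the term with index $y$ is nonzero at $\xi$ or at $\xi'$, then $g_y>1/4$ on the segment between them, so both points belong to $U_y$. Consequently,

$$
|\Xi_t(\xi)-\Xi_t(\xi')|\le4\max_{y\in\mathcal N}|g_y(\xi)-g_y(\xi')|. \tag{17}
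$$

Thus $\Xi=(\Xi_1,\dots,\Xi_d)$ is continuous. The Poincaré–Miranda theorem [17] states that a continuous map from a $d$-dimensional cube to $\mathbb R^d$ has a zero if each coordinate is nonnegative on one of the two corresponding faces and nonpositive on the other. Applied to translates of $\Xi$, it gives $\Xi(\mathcal Q')=[0,1]^d$.

*Such a map carries too much information.* By (14), moving a point to a nearest design point changes every $g_y$ by at most $\delta=CMR^{-b}$. Take a grid of spacing $12\delta$ in $[0,1]^d$, and choose one preimage in $\mathcal Q'$ of each grid point. Divide $\mathcal Q'$ into at most $CT^d$ sets of diameter at most $\varrho$. One of these sets contains $Q\ge c(\delta T)^{-d}$ of the preimages, and $Q\ge2$ for small $\eta$.

By (17), the vectors $(g_y)_{y\in\mathcal N}$ evaluated at these $Q$ points are $3\delta$ apart in the maximum norm. At the nearest design points, they are still $\delta$ apart. Lemma 4, with $N=1$ and radius $\delta/5$, together with (16) gives

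$$
c\,\delta^{2-d}T^{-d}\le\sum_{y\in\mathcal N}J(g_y)\le CT^{d-1}M^2R^{d\gamma}.
$$

Therefore $R^{b(d-2)-d\gamma}\le CM^{C}$, with $C$ independent of $\eta$. Since $\gamma<b(1-2/d)$, the left side is a fixed positive power of $n$. This is a contradiction when $\eta$ is small and $n$ is large. $\square$
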